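# On the Limits of Calculating Maximum Rank One Underapproximations for k-Way Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a positive $k$-way probability array, with $k$ fixed, and let $\pi^*$ be the largest mass of a rank one array lying below $P$. We give a polynomial-time algorithm that finds mass at least $\Phi_k(\pi^*)-\varepsilon$, where $\Phi_k$ is an explicit function, positive exactly above $(1-1/k)^k$. Under the Small Set Expansion Hypothesis, improving on $\Phi_k$ by a positive constant is NP-hard at every point of $(0,1)$, for every $k\ge2$.

Using the Unique Games Theorem instead of that hypothesis, we prove a slightly weaker bound. It shows that for $k\ge3$ the approximation threshold for the mixture index of fit $1-\pi^*$ is exactly $k/2$, unless P = NP. A $5\times2$ table disproves Levin's conjecture on the optimality of his algorithm.

---

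**Given:** A $k$-way array $P$ with positive rational entries $P(x)$, $x=(x_1,\dots,x_k)$, summing to one. The number $k\ge2$ of axes is fixed. The numbers of levels on the axes are arbitrary.

**Problem:** Among the arrays $Q(x)=u_1(x_1)\cdots u_k(x_k)$ with $u_t\ge0$ and $Q\le P$, find one whose mass $|Q|=\sum_xQ(x)$ is as large as possible. Write $\pi^*$ for the maximum. It is the largest share of the population within which the $k$ classifications can be independent.

Levin (1985) posed the problem for $k=2$, solved the $2\times J$ case, and conjectured that a certain local search always succeeds. The quantity $1-\pi^*$ later became the mixture index of fit of Rudas, Clogg and Lindsay (1994). It is usually calculated by EM or nonlinear programming (Xi and Lindsay, 1996), with no global guarantee. Pearson and Lladser (2020) give an exact enumeration for binary axes, and Gillis and Glineur (2010) treat a least squares version.

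For zero-one matrices the problem is that of a maximum edge biclique, which is NP-hard (Peeters, 2003). In that case Hochbaum (1998) approximates $1-\pi^*$ within a factor 2. We know of no published polynomial-time guarantee for the index of a general array with $k\ge3$.

Below we determine how much of $\pi^*$ can be recovered efficiently. For $0<\lambda<1$ put

$$\mu(\lambda)=1+\frac{1-\lambda}{\lambda}\log(1-\lambda)=\sum_{j\ge1}\frac{\lambda^j}{j(j+1)},\qquad \Psi_k(\lambda)=\min\{1-\lambda,\ e^{-k\mu(\lambda)}\}.$$

Extend $\Psi_k$ continuously by $\Psi_k(0)=1$ and $\Psi_k(\lambda)=0$ for $\lambda\ge1$, and define

$$\Phi_k(\pi)=\Psi_k\big(k(1-\pi^{1/k})\big).$$

Theorem 1 attains $\Phi_k$ to within any $\varepsilon$. Theorem 2 shows that doing better is NP-hard under the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer (2010). Under SSEH and P ≠ NP, therefore, an independent component of constant mass can be guaranteed exactly when $\pi^*$ exceeds $(1-1/k)^k$ by a constant. These thresholds are $1/4,\ 8/27,\ 81/256,\dots$, increasing to $1/e$.

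For $k\ge3$, Theorem 3 gives a nearby bound without SSEH. For example, $\Phi_3(0.9)=0.851\ldots$, while Theorem 3 makes it NP-hard to guarantee $0.853$.

The closest earlier technique is Lovász's factor $k/2$ for vertex cover in $k$-partite hypergraphs (see Aharoni, Holzman and Krivelevich, 1996), shown optimal under unique games hardness by Guruswami, Sachdeva and Saket (2015). Those results concern a linear objective with given weights. Here the objective is a product, and the weights must first be found.

**Equivalent problem:** For a cell $y$, let $w_t$ be the conditional distribution of $x_t$ under $P$ given $x_{t+1}=y_{t+1},\dots,x_k=y_k$. In particular, $w_k$ is the last margin. Choose $y$ and functions $0\le f_t\le1$ to maximize

$$\prod_t a_t,\quad a_t=\sum_i w_t(i)f_t(i),\qquad\text{subject to}\quad \prod_t w_t(x_t)f_t(x_t)\le P(x)\ \text{ for all }x. \tag{1}$$

To see the equivalence, we show by induction that every nonzero rank one $Q\le P$ has factors $u_t\le w_t$ for some $y$. With one axis this is the assumption $Q\le P$. Otherwise write $Q=Q'\otimes u_k$, scaled so that $\max_i u_k(i)/w_k(i)=1$, and let $y_k$ attain the maximum. Then

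$$Q'\le P(\cdot,y_k)/w_k(y_k).$$

The right side is the conditional array given $y_k$, to which the induction hypothesis applies.

[nb: For $k=2$, the vectors $w_1$ are Levin's starting vectors $R^{(0,n)}$. We use them as upper bounds.]

**Formulation as a linear-programming problem:** Fix $y$ and a grid $1=h_0>h_1>\dots>h_L=0$. We split each variable into layers, as do Hochbaum and Naor (1994).

A *node* is a triple $(t,i,l)$, where $i$ is a level of axis $t$ and $0\le l<L$. Its weight is $w_t(i)(h_l-h_{l+1})$, so the nodes of each axis have total weight one. A *violation* is a set of $k$ nodes $(t,x_t,l_t)$, one from each axis, such that

$$\prod_t w_t(x_t)h_{l_t}>P(x).$$

We relax (1) as follows. Assign numbers $\xi\ge0$ to the nodes, with sum at least 1 on every violation, so as to minimize their weighted sum. Call the minimum $\tau_y$.

**Algorithm.** The input is $P$ and a tolerance $0<\varepsilon<1$.

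[0] Let $M$ be the product of the one-way margins of $P$. If $M=P$, return $P$. Otherwise set

$$D=\sum_x(M(x)-P(x))_+,\qquad \eta=1/\lceil4/\varepsilon\rceil,\qquad \delta=\eta D/k^2.$$

Take $h_0=1$ and $h_l=\max\{0,\,1-\delta(1+\eta)^{l-1}\}$ for $l\ge1$, stopping at the first zero.

[1] For each cell $y$, find an optimal solution $\xi$ of the linear program and carry out [2].

[2] Run through all $(\theta_1,\dots,\theta_k)$ such that $\theta_t$ is a value of $\xi$ on axis $t$ and $\sum\theta_t<1$. For each, set

$$f_t(i)\leftarrow\max\{h_l:\ \xi(t,i,l)\le\theta_t\},$$

with $\max\emptyset=0$, and record $Q=\bigotimes_t w_tf_t$.

[3] Return the recorded array of greatest mass, or zero if none was recorded.

**Principle of algorithm:** Put $\lambda^*=k(1-(\pi^*)^{1/k})$ and suppose $M\ne P$.

(a) *Every recorded $Q$ lies below $P$, and its $a_t$ is at least the weight of the nodes of axis $t$ with $\xi\le\theta_t$.*

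Proof: These nodes contain no violation, because $\sum\theta_t<1$. If $f_t(i)=h_j$, the nodes $(t,i,l)$ among them all have $l\ge j$, so together they weigh at most $w_t(i)h_j$.

(b) *For some $y$ we have $\tau_y<(1+\varepsilon)\lambda^*$.*

Proof: Let $y,f$ be optimal in (1). Since $\prod a_t=\pi^*$, the inequality of arithmetic and geometric means gives $\sum(1-a_t)\le\lambda^*$.

Round every $f_t(i)$ down to the grid. This raises $1-f_t(i)$ to at most $(1+\eta)(1-f_t(i))+\delta$. Put $\xi=1$ on the nodes whose $h_l$ exceeds the rounded value, and $\xi=0$ elsewhere. By (1), every violation contains a node with $\xi=1$. The weights telescope, giving

$$\tau_y\le(1+\eta)\lambda^*+k\delta.$$

To bound $\delta$, consider the product of the margins of an optimal $Q$. It equals $(\pi^*)^{k-1}Q$, has mass $(\pi^*)^k$, and lies below both $M$ and $P$. Hence

$$0<D\le1-(\pi^*)^k\le k(1-\pi^*)\le k\lambda^*.$$

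Thus $\tau_y\le(1+2\eta)\lambda^*<(1+\varepsilon)\lambda^*$.

(c) *The running time is polynomial in $1/\varepsilon$ and the bit length of $P$.*

Proof: We have $L=O(\eta^{-1}\log(1/\delta))$, and $\delta$ has polynomial bit length. For each $y$, the numbers of violations and of threshold vectors are each at most $L^k$ times the number of cells.

(d) *Suppose $\tau_y<\lambda\le1$. Let $U_1,\dots,U_k$ be uniform on $[0,1]$, with any joint distribution. With positive probability, some recorded $Q$ has $|Q|\ge\prod_t(1-\lambda U_t)$.*

Proof: Let $\varphi_t(v)$ be the least value $\theta$ of $\xi$ on axis $t$ such that the nodes of that axis with $\xi\le\theta$ weigh at least $v$. These are quantile functions, so $\sum_t\int_0^1\varphi_t=\tau_y$. Therefore

$$\mathrm E\sum_t\varphi_t(1-\lambda U_t)=\frac1\lambda\sum_t\int_{1-\lambda}^1\varphi_t\le\frac{\tau_y}{\lambda}<1.$$

With positive probability the thresholds $\theta_t=\varphi_t(1-\lambda U_t)$ are thus among those tried in [2]. Now apply (a).

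**Explicit guarantee for k-way arrays.**

**Theorem 1.** For fixed $k\ge2$, the algorithm returns, in time polynomial in $1/\varepsilon$ and the bit length of $P$, a rank one $Q\le P$ with

$$1-|Q|\le(1+\varepsilon)\big(1-\Phi_k(\pi^*)\big).$$

In particular, $|Q|\ge\Phi_k(\pi^*)-\varepsilon$.

Proof. We must choose the joint distribution in (d). We use the complete mixability theorem of Wang and Wang (2011): if a distribution on $[0,b]$ has a nonincreasing density and mean at least $b/k$, then there are $k$ random variables with that distribution whose sum is constant. The following consequence is a case of a known bound in risk aggregation (Bernard, Jiang and Wang, 2014).

**Lemma 1.** For $0<\lambda<1$ there are uniform variables $U_1,\dots,U_k$ on $[0,1]$ with $\prod_t(1-\lambda U_t)\ge\Psi_k(\lambda)$ almost surely.

Proof. Put $b=-\log(1-\lambda)$. For uniform $U$, the variable $-\log(1-\lambda U)$ has the decreasing density $e^{-z}/\lambda$ on $[0,b]$, and mean $\mu=\mu(\lambda)\le b/2$. We need $k$ copies of it with sum at most $\max(b,k\mu)$.

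If $\mu\ge b/k$, the cited theorem gives sum $k\mu$. Otherwise, mix the distribution with the uniform distribution on $[0,b]$ so as to raise the mean to $b/k$. The mixture has a nonincreasing density, so it has $k$ copies with sum $b$. It is also stochastically larger than the original distribution. Transforming each copy by quantiles restores the original distribution without increasing the sum. This proves the lemma.

Now put $\lambda=(1+\varepsilon)\lambda^*$. If $\lambda>1$ there is nothing to prove, because $1-\Psi_k(\lambda^*)\ge\min(\lambda^*,1)$. Otherwise take the $U_t$ of Lemma 1 for $\lambda^*$, and apply (b) and (d) with $\lambda$. The function $s\mapsto1-\prod(1-sU_t)$ is concave on $[0,1]$ and vanishes at zero. Hence, for some outcome,

$$1-|Q|\le1-\prod(1-\lambda U_t)\le(1+\varepsilon)\Big(1-\prod(1-\lambda^*U_t)\Big)\le(1+\varepsilon)\big(1-\Psi_k(\lambda^*)\big).$$

Q.E.D.

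**Optimality of the guarantee.**

We use SSEH only through the following result of Manurangsi (2017, Lemma 9). Assume SSEH and fix $\delta>0$. Given a bipartite graph with sides $V_0,V_1$ of size $n$, it is NP-hard to distinguish between:

- (yes) some complete bipartite subgraph has at least $(1/2-\delta)n$ vertices on each side;
- (no) no complete bipartite subgraph has at least $\delta n$ vertices on each side.

**Theorem 2.** Assume SSEH. For every $k\ge2$, $0<\pi<1$ and $0<\varepsilon<\pi-\Phi_k(\pi)$, it is NP-hard to distinguish $\pi^*\ge\pi$ from $\pi^*\le\Phi_k(\pi)+\varepsilon$. This holds even for positive arrays with only two distinct entries.

Proof. We begin with three lemmas. A *box* is a product $Y_1\times\dots\times Y_k$ of sets of levels.

**Lemma 2.** Let $w=\bigotimes w_t$ be a positive product distribution. Declare some cells *bad*, of total weight $\beta<1$, and let $\alpha$ be the largest weight of a box without bad cells. For $0<\gamma<1$, let $P$ be proportional to the array equal to $\gamma^kw$ on bad cells and $w$ elsewhere. Then

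$$\alpha\le\pi^*\le\frac{\alpha+k\gamma}{1-\beta}.$$

Proof. The normalizing constant $Z$ lies in $[1-\beta,1]$. Restricting $w/Z$ to a box gives the lower bound.

For the upper bound, write a nonzero rank one $Q\le P$ as $Z^{-1}\bigotimes w_tf_t$. Since $\prod_t\max f_t\le1$, we may scale so that every $f_t\le1$. The sets $Y_t=\{f_t>\gamma\}$ form a box without bad cells, and

$$Z|Q|\le\prod_t\min\{1,\,w_t(Y_t)+\gamma\}\le\alpha+k\gamma.$$

This proves the lemma.

For a random variable $X$, write $F(\theta)=\Pr(X<\theta)$.

**Lemma 3.** For $0<\lambda<1$ there is an $X$ with values in $[0,2/3]$ and mean $\lambda/k$ such that

$$\prod_tF(\theta_t)\le\Psi_k(\lambda)\qquad\text{whenever }\theta_t\ge0\text{ and }\sum\theta_t\le1.$$

Proof. If $\Psi_k(\lambda)=1-\lambda$, let $X=1/k$ with probability $\lambda$, and $X=0$ otherwise. Some $\theta_t$ is at most $1/k$, and for it $F(\theta_t)\le1-\lambda$.

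Otherwise $k\mu>b$, with $b$ and $\mu$ as in Lemma 1. Since $\mu\le b/2$, this forces $k\ge3$. Let $W$ be standard exponential and take

$$X=\frac{(b-W)_+}{k(b-\mu)}\le\frac2k.$$

We have $\Pr(W\le b)=\lambda$ and $\mathrm E(W\mid W\le b)=\mu$, so $\mathrm EX=\lambda/k$. Also $F(\theta)\le\exp\{-b+k(b-\mu)\theta\}$. The product is therefore at most $e^{-k\mu}$, which proves the lemma.

**Lemma 4.** Let $X\in[0,2/3]$ have mean $\lambda/k$, and let $N\ge4$. There are $p_1,\dots,p_N\in\{1/N,\dots,(N-1)/N\}$, with average at most $\lambda/k+2/N$, such that for every $\theta$ at most $NF(\theta)$ of them are $\le\theta$.

Proof. Take for $p_a$ the least multiple of $1/N$ strictly above the lower $a/N$-quantile of $X$. The average of these quantiles is a right Riemann sum for $\mathrm EX$, with error at most $1/N$. Rounding adds at most $1/N$. Finally, $p_a\le\theta$ implies $a/N\le F(\theta)$. This proves the lemma.

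*The construction.* Choose $0<\lambda<\min\{1,k(1-\pi^{1/k})\}$ so close to its upper limit that $\Psi_k(\lambda)<\Phi_k(\pi)+\varepsilon/2$. Note that $(1-\lambda/k)^k>\pi$. Take $X$ from Lemma 3 and the $p_a$ from Lemma 4. The constants $\gamma,N,q,\delta$ are fixed at the end. Passing to tuples and permuting their coordinates is in the spirit of Raghavendra and Steurer (2010).

Given the bipartite graph, say that a vertex of $V_0$ and a vertex of $V_1$ *conflict* if they are not adjacent. We may assume $\delta\le1/20$ and $n\ge1/\delta$. We may also assume that at most $4/5$ of all pairs conflict, since otherwise the graph cannot be a yes-instance.

A *lower block* is an element of $V_0^q$, and an *upper block* is an element of $V_1^q$. On each axis, a level consists of a *type* $a\in\{1,\dots,N\}$ and a list of $Np_a$ upper blocks and $N(1-p_a)$ lower blocks. There are $n^{Nq}$ levels of each type. All levels receive equal weight.

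Call a type vector $(a_1,\dots,a_k)$ *heavy* if $\sum p_{a_t}>1$. For each heavy vector, fix for every axis a bijection from the $N$ places of its list to $N$ common *positions*, so that every position receives at least one upper block. This can be done by laying the upper blocks of successive axes consecutively around a cycle of length $N$. At each position, designate one of the upper blocks as the *leader*. These choices depend only on the type vector.

A cell is bad if its type vector is heavy and each of its lower blocks conflicts, in all $q$ coordinates, with the leader of its position. Every list contains a lower block, so $\beta\le(4/5)^q$. Form $P$ as in Lemma 2. It has polynomial size.

*The yes case.* Let $A_0\subset V_0$ and $A_1\subset V_1$ have no conflict between them and have densities in $[1/2-\delta,1/2]$. Give a vertex of $V_0$ the bit 1 if it lies in $A_0$, and a vertex of $V_1$ the bit 1 if it lies outside $A_1$. Other vertices get the bit 0. The *score* of a block is its string of $q$ bits, read as a binary number. A lower block that conflicts in every coordinate with an upper block has a score no larger than the upper block's.

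Discard a level if one of its upper blocks scores at least as much as each of its lower blocks. In a bad cell, consider the leader of highest score. It scores at least as much as every lower block in the cell, so the level containing it is discarded. The remaining levels thus form a box without bad cells.

Suppose for a moment that the bits of a random level of type $a$ were fair. Its $N$ scores would be independent and identically distributed, with a tie having probability at most $N^22^{-q}$. It would then be discarded with probability at most $p_a+N^22^{-q}$. The actual bits change this probability by at most $Nq\delta$. Hence

$$\pi^*\ge\big(1-\lambda/k-2/N-N^22^{-q}-Nq\delta\big)^k. \tag{2}$$

*The no case.* Call a relation on $k$ finite sets *$\rho$-unavoidable* if every product of subsets, each of density at least $\rho$, contains a related tuple.

The product of a $\rho$-unavoidable relation and a $\rho'$-unavoidable relation is $(\rho+\rho')$-unavoidable. Indeed, in a set of density at least $\rho+\rho'$, the first coordinates whose fibres have density at least $\rho'$ themselves have density at least $\rho$. Choose related first coordinates among these, and then related points in their fibres.

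Fix a heavy type vector, a position, and one of the $q$ coordinates. Consider the relation requiring the leader's entry to conflict with all the lower entries there. For any subset of $V_0$ of density at least $\delta$, fewer than $\delta n$ vertices of $V_1$ have no conflict with it. There are at most $k-1$ lower entries, so this relation is $k\delta$-unavoidable. Badness is the product of $Nq$ such relations. It is therefore $\gamma$-unavoidable, provided $Nqk\delta\le\gamma$.

Let $Y_1\times\dots\times Y_k$ contain no bad cell. If some $Y_t$ has density below $\gamma$ in every type, the box weighs at most $\gamma$. Otherwise let $\theta_t$ be the largest $p_a$ such that $Y_t$ has density at least $\gamma$ in type $a$. By the preceding paragraph, $\sum\theta_t\le1$. Lemma 4 gives $w_t(Y_t)\le F(\theta_t)+\gamma$. Lemmas 3 and 2 now yield

$$\pi^*\le\frac{\Psi_k(\lambda)+2k\gamma}{1-(4/5)^q}. \tag{3}$$

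Choose $\gamma$ small and rational, then $N$ large, then $q$ large, and finally $\delta$ small. The right side of (2) then exceeds $\pi$, and the right side of (3) is below $\Phi_k(\pi)+\varepsilon$. Q.E.D.

**A bound without the expansion hypothesis.**

The number $e^{-\mu(\lambda)}$ is the geometric mean of the uniform distribution on $[1-\lambda,1]$. Without SSEH we obtain a bound in terms of its arithmetic mean $1-\lambda/2$, which is larger by $\lambda^2/24+O(\lambda^3)$. We need two results.

(A) The Unique Games Theorem (OpenAI, 2026), in the equivalent form of Khot and Regev (2008). An instance is a left-regular bipartite graph with a permutation $\sigma_{vc}$ of $\{1,\dots,R\}$ on each edge, where $v$ is a left vertex and $c$ a right vertex. A labelling $\ell$ satisfies the edge if $\sigma_{vc}(\ell(v))=\ell(c)$. For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish between:

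- (yes) some labelling satisfies all the edges at a fraction at least $1-\delta$ of the left vertices;
- (no) every labelling satisfies at most a fraction $\delta$ of the edges.

(B) A special case of Mossel (2010, Theorem 1.14, Proposition 1.15 and Lemma 2.9). Let $j\ge2$, let $\nu$ be a distribution whose support is $\{0,1\}^j\setminus\{0\}$, and let $\gamma>0$. There are $d$ and $\kappa>0$, independent of $R$, with the following property. Let $z_1,\dots,z_j\in\{0,1\}^R$ be the rows of a matrix whose columns are independent with distribution $\nu$. If functions $g_t:\{0,1\}^R\to[0,1]$ have $\mathrm Eg_t(z_t)\ge\gamma$ and all their degree-$d$ influences are at most $\kappa$, then $\mathrm E\prod_tg_t(z_t)>0$.

[nb: The degree-$d$ influence of a coordinate is the sum of the squared Fourier coefficients, for the relevant product measure, over the sets of size at most $d$ that contain it. It is convex in the function. For functions into $[0,1]$, each such influence is at most 1 and their sum is at most $d$.]

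**Theorem 3.** For $k\ge3$, $0<\lambda\le1$ and every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish

$$\pi^*\ge(1-\lambda/k)^k-\varepsilon\qquad\text{from}\qquad\pi^*\le(1-\lambda/2)^k+\varepsilon.$$

Proof. We adapt the covering reductions of Kumar, Manokaran, Tulsiani and Vishnoi (2011) and Guruswami, Sachdeva and Saket (2015), keeping track of each axis.

Let $X$ be zero with probability $1-\lambda$, and otherwise uniform on $[0,2/k]$. Then $\mathrm EX=\lambda/k$ and $F(\theta)\le1-\lambda+\lambda k\theta/2$. Take the $p_a$ from Lemma 4. Start with $K$ disjoint copies of an instance in (A); this preserves both cases.

On each axis, a level is a triple $(v,a,\omega)$. Its weight is its probability when $v$ is a uniform left vertex, $a$ is a uniform type, and $\omega\in\{0,1\}^R$ has independent bits of mean $p_a$.

A cell is bad if there are a set $T$ of at least two axes and a right vertex $c$ adjacent to every $v_t$ with $t\in T$, such that

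$$\text{for each label } r,\ \text{ some } t\in T \text{ has } \omega_t(\sigma_{v_tc}^{-1}(r))=1.$$

Two of the $v_t$ must then lie in the same copy, so $\beta\le k^2/K$. Form $P$ as in Lemma 2.

*The yes case.* Keep $(v,a,\omega)$ when all edges at $v$ are satisfied and $\omega(\ell(v))=0$. For a cell of kept levels, the displayed condition fails at $r=\ell(c)$. Hence $\alpha\ge(1-\lambda/k-2/N-\delta)^k$.

*The no case.* Let $Y_1\times\dots\times Y_k$ contain no bad cell. Let $f_{v,t,a}(\omega)$ be the indicator of $(v,a,\omega)\in Y_t$. Let $g_{c,t,a}(z)$ be the average of $f_{v,t,a}(z\circ\sigma_{vc})$ over the neighbours $v$ of $c$.

Define $\theta_t(c)$ as the largest $p_a$ for which $g_{c,t,a}$ has mean at least $\gamma$ under independent bits of mean $p_a$, or as zero if there is none. Call $c$ *exceptional* if $\sum_t\theta_t(c)>1$.

For an exceptional $c$, the set $T=\{t:\theta_t(c)>0\}$ has at least two elements. The vector $(\theta_t(c))_{t\in T}$ has coordinates in $(0,1)$ and sum above 1. It is therefore interior to the convex hull of the nonzero binary vectors, and so is the mean of a distribution $\nu$ as in (B).

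Since the box has no bad cell, the product of the corresponding functions $g_{c,t,a_t}(z_t)$, $t\in T$, vanishes almost surely. By (B), one of them has a coordinate $r$ of degree-$d$ influence above $\kappa$. Only finitely many $\nu$ are needed, so $d$ and $\kappa$ can be taken to depend only on $k,N,\gamma$.

Label $c$ by $r$. By convexity, for a fraction at least $\kappa/2$ of its neighbours $v$, the coordinate $\sigma_{vc}^{-1}(r)$ has degree-$d$ influence at least $\kappa/2$ on some $f_{v,t,a}$. Each $v$ has at most $2kNd/\kappa$ coordinates with this property. Label $v$ by a random one of them, if there is one.

Draw $c$ with probability proportional to its degree. The expected fraction of satisfied edges is at least

$$\Pr(c\text{ is exceptional})\cdot\frac{\kappa^2}{4kNd}.$$

For $\delta$ small enough, it follows that $\Pr(c\text{ is exceptional})\le\gamma$. For every other $c$, Lemma 4 gives

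$$\sum_t\frac1N\sum_a\mathrm Eg_{c,t,a}\le\sum_t\big(F(\theta_t(c))+\gamma\big)\le k(1-\lambda/2+\gamma).$$

By left-regularity, the left side averages over $c$ to $\sum_tw_t(Y_t)$. This sum is thus at most $k(1-\lambda/2+2\gamma)$, whence $\alpha\le(1-\lambda/2+2\gamma)^k$.

Choose $\gamma$ small, then $N$ and $K$ large, then $\delta$ small, and apply Lemma 2. Q.E.D.

**Approximation ratio for the mixture index.**

Say that an algorithm has ratio $\rho$ if it always returns a rank one $Q\le P$ with $1-|Q|\le\rho(1-\pi^*)$.

**Corollary.** Put $\rho_2=4/3$ and $\rho_k=k/2$ for $k\ge3$. Every ratio above $\rho_k$ is attainable in polynomial time. For $k\ge3$, attaining any ratio below $\rho_k$ is NP-hard. For $k=2$ the same holds under SSEH.

Proof. For hardness, let $\varepsilon\to0$ and then $\lambda\to0$ in Theorem 3. When $k=2$, use Theorem 2 at $\pi=1/4$.

For attainability, put $G(\lambda)=1-(1-\lambda/k)^k$, so that $G(\lambda^*)=1-\pi^*$. By Theorem 1 we need $1-\Psi_k\le\rho_kG$ on $[0,k]$. Since $G$ increases, it is enough to check this on $[0,1]$.

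For $k=2$ the inequality reads $\lambda\le\frac43(\lambda-\lambda^2/4)$, which holds.

For $k=3$, use $3/(j+1)\le1+2^{-j}$ in the series for $\mu$. This gives $\Psi_3(\lambda)\ge(1-\lambda)(1-\lambda/2)$, and so

$$1-\Psi_3(\lambda)\le\tfrac32\lambda-\tfrac12\lambda^2\le\tfrac32G(\lambda).$$

For $k\ge4$, the bound $\mu\le b/2$ gives $\Psi_k(\lambda)\ge(1-\lambda)^{k/2}$. The function $\frac k2G(\lambda)-1+(1-\lambda)^{k/2}$ vanishes at zero. Its derivative is nonnegative because

$$(1-\lambda/k)^{k-1}\ge1-\lambda\ge(1-\lambda)^{k/2-1}.$$

Q.E.D.

**Remark.** Levin's search examines all subsets of the columns, so the hardness results do not by themselves refute his conjecture. It is false nevertheless. Take the following table, which has more rows than columns, as he prescribes:

$$P=\frac1{30}\begin{pmatrix}4&1\\3&1\\6&6\\1&3\\1&4\end{pmatrix}.$$

In his notation, the first start is $R=(4,3,6,1,1)/15$ and $S=(1/2,1/8)$. Any column set containing column 1 makes every row active and yields no move. For $B=\{2\}$ we get $A=\{1\}$, $m=4/3$, $\sigma=1/4$ and $\rho=4/11$. Since $m\sigma<\rho$, the search stops at $\pi=5/8$. By symmetry, the second start does the same. But $R=(1,1,6,1,1)/10$ and $S=(1/3,1/3)$ are feasible and give $\pi=2/3$. His closed form for $2\times J$ tables is unaffected.
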